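\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tmin}{\tau_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{A Lower Bound on the Onset of Superlinear Convergence\\ without Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a lower bound for minimizing a quadratic in $n$ variables from exact function values and independent gradient estimates of fixed relative accuracy $\tau\in(0,1)$. This is a favorable special case of the setting of the quasi-Newton method Q-SASS, whose authors expected non-asymptotic superlinear convergence to be out of reach. The bound holds for large $n$ and for every randomized method that makes at most $n^2$ gradient calls. If each iteration uses one gradient estimate and a bounded number of function values, then the best worst-case contraction factor per iteration, over $1\ll k\ll n^2$ iterations on nearly perfectly conditioned quadratics, is $\tau+o(1)$. For every fixed $\eta>0$, the factor remains of order $\tau$ until $(1-\eta)n^2/2$ function values have been used. This threshold is sharp, because $n(n+3)/2$ values determine the objective. With common random numbers, the same hard problems are solved exactly in $O(n)$ calls.
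\end{abstract}

\section{Introduction}

Quasi-Newton (QN) methods minimize a function $\phi:\R^n\to\R$ by learning its curvature from the pairs
\begin{equation}\label{eq:pairs}
x_{k+1}-x_k\quad\text{and}\quad g(x_{k+1})-g(x_k),
\end{equation}
where $g$ is the gradient or an estimate of it. With exact gradients, they obey explicit superlinear bounds of the form $(\Theta/k)^{k/2}$ after $k$ iterations \cite{JM,RN}. For BFGS on a quadratic, $\Theta$ is of the order of $n$ times the logarithm of the condition number \cite{RN}.

Stochastic QN methods usually form both estimates in \eqref{eq:pairs} from the same sample. With these \emph{common random numbers} (CRNs), superlinear convergence is still possible for finite sums \cite{IQN}. Some applications, such as variational quantum algorithms, do not allow a sample to be reused. For these, Menickelly, Wild, and Xie \cite{MWX} proposed Q-SASS, a QN version of the step search method of \cite{JSX}, and proved linear convergence on strongly convex functions. In their introduction they predict that no QN method has a non-asymptotic superlinear rate with their oracles, and they note that they prove no lower bound. We determine the range in which this prediction is correct for quadratics.

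The relative error condition that we use goes back to Carter \cite{Carter}, and sampling rules that enforce such conditions are studied in \cite{BCNW}. Upper bounds for inexact Newton and BFGS methods appear in \cite{DES,XBN}. Sampling noise is known to limit convergence rates when all observations are noisy \cite{PGGH,RR}.

Three lower bounds are closest to ours. Vasin and Gasnikov \cite{VG} study how relative gradient errors affect the dependence on the condition number, for methods that obey a linear-span condition. Braverman et al.\ \cite{BHSW} show that order $n$ exact gradients are needed on ill-conditioned quadratics. Dorn et al.\ \cite{Dorn} treat gradient-free methods by viewing exact function values as linear measurements of a random matrix, a viewpoint that we share. We know of no earlier bound on the onset of superlinear convergence for methods that combine inexact gradients with exact values.

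\subsection{Motivation -- What Function Values Can Buy}

The prediction of \cite{MWX} needs two qualifications. First, a method can request more and more accurate gradients, so any lower bound must involve the accuracies requested. Second, the oracles of \cite{MWX} allow exact function values, and about $n^2/2$ of these determine a quadratic.

The question is whether far fewer values can help. Each Q-SASS iteration evaluates the function twice. One could hope to use such values to correct the gradient estimates or the pairs \eqref{eq:pairs}, and so to recover a superlinear phase after about $n$ iterations. The usual techniques do not rule this out. An exact real number carries unbounded information, which defeats entropy arguments, and a linear-span condition excludes even finite differences.

\subsection{Our Contributions}

Consider a method that uses $k\le n^2$ gradient estimates, with adaptively chosen relative accuracies $\tau_j\in[\tmin,1]$, where $\tmin\ge2^{-n}$. Let it also use at most $m\le(1-\eta)n^2/2$ exact function values, where $\eta\in(0,1/4]$ is fixed. For large $n$ we give a random quadratic and a CRN-free oracle on which, with high probability, the ratio of the final to the initial gradient norm is at least a constant times
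\[
\Big(\frac{\tmin}{n}\Big)^{Cm/n}\ \prod_{j=1}^k\Big[(1-\eta)\Big(1-\frac{2m}{n^2}\Big)^{1/4}\tau_j\Big].
\]
Both constants depend only on $\eta$. Theorem~\ref{thm:main} gives a slightly stronger form.

For Q-SASS, and for any method with two function values per iteration and accuracies bounded away from zero, this rules out a superlinear phase during the first $(1-\eta)n^2/4$ iterations. We also show that the threshold $n^2/2$ is sharp and that the contraction factor in Theorem~\ref{thm:main} is asymptotically attained against our oracle. The hard problems have condition number $1+O(n^{-1/2})$, so the bound applies to every class with a fixed condition number greater than one. It does not address the additional cost of ill-conditioning.

Section~\ref{sec:setting} states the assumptions, and Section~\ref{sec:instance} constructs the hard instance. Section~\ref{sec:analysis} proves the lower bound. Section~\ref{sec:upper} gives the matching methods, and Section~\ref{sec:conclusion} concludes.

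\section{Problem Setting and Oracles}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Symmetric matrices carry the Frobenius inner product. Let $\cQ$ be the vector space of functions $\frac12x^\top Ax+b^\top x$ with $A$ symmetric. Its dimension is $n(n+3)/2$.

\begin{assumption}\label{ass:class}
The objective belongs to
\[
\cF_n=\{\phi\in\cQ:\ \|\nabla^2\phi-I\|\le3/\sqrt n,\ \ \|\nabla\phi(0)\|\le2\}.
\]
\end{assumption}

The dimension is always large enough that $\frac34I\preceq\nabla^2\phi\preceq\frac54I$ on $\cF_n$. The starting point is the origin.

\begin{assumption}\label{ass:zero}
{\bf Zeroth-order oracle.} Given $x$, the oracle returns $\phi(x)$ exactly.
\end{assumption}

\begin{assumption}\label{ass:first}
{\bf First-order oracle.} Given $x$ and an accuracy $\tau\in(0,1]$, the oracle returns a random vector $g$ with
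\begin{equation}\label{eq:rel}
\|g-\nabla\phi(x)\|\le\tau\|g\|.
\end{equation}
The law of $g$ depends only on $(\phi,x,\tau)$, and every call uses fresh randomness.
\end{assumption}

The first-order oracle of \cite{MWX} takes a step size $\alpha$ and has error at most $\max\{\varepsilon_g,\min\{\bar\tau,\kappa\alpha\}\|g\|\}$ with probability $1-\delta$. For $\bar\tau,\kappa>0$, Assumption~\ref{ass:first} with $\tau=\min\{1,\bar\tau,\kappa\alpha\}$ meets that requirement with $\varepsilon_g=\delta=0$. Assumption~\ref{ass:zero} meets their zeroth-order requirement with no error. Our lower bound therefore holds for all values of their bias, noise, and failure parameters.

\begin{definition}
A \emph{method} calls the two oracles in any order and then outputs a point $\hat x$. Every choice it makes is a measurable function of the earlier answers and of a random seed independent of the problem.
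\end{definition}

\section{A CRN-Free Hard Instance}\label{sec:instance}

Let $Z\in\R^{n\times n}$ have independent standard normal entries, and take independent
\begin{equation}\label{eq:prior}
A=I+\frac{Z+Z^\top}{2n},\qquad b\sim\mathcal N(0,I/n),\qquad\text{with}\quad \phi(x)=\tfrac12x^\top Ax+b^\top x.
\end{equation}
Each of the bounds $\|Z\|\le3\sqrt n$ and $\|b\|\le2$ fails with probability at most $e^{-n/2}$ \cite{DS}. Hence $\phi\in\cF_n$ with probability at least $1-2e^{-n/2}$.

The first-order oracle averages gradient samples with additive Gaussian noise and enlarges the sample until a norm test is passed, in the spirit of \cite{BCNW}. We use Brownian motion to allow real sample sizes. The oracle has a parameter $\zeta\in(0,1/11]$.

\begin{algorithm}[ht]
\caption{First-order oracle by sequential sampling}\label{alg:oracle}
{\bf Input:} a point $x$ and an accuracy $\tau\in(0,1]$.

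{\bf Draw} a fresh standard Brownian motion $B$ in $\R^n$.

{\bf For} $i=0,1,\dots$, set $\sigma_i=(1+\zeta)^i/(1+\|x\|)^2$ and $g_i=\nabla\phi(x)+B(\sigma_i)/\sigma_i$.

{\bf Stop} at the first $i$ with $\tau^2\|g_i\|^2\ge(1+\zeta)n/\sigma_i$. Set $g=g_i$ and $s=\sigma_i$.

{\bf Safeguard:} if $g$ violates \eqref{eq:rel}, replace it by $\nabla\phi(x)$.

{\bf Return} $g$.
\end{algorithm}

The loop stops almost surely. This follows from the law of large numbers if $\nabla\phi(x)\ne0$. Otherwise it follows because the stationary ergodic Gaussian sequence $B(\sigma_i)/\sqrt{\sigma_i}$ is unbounded. The safeguard ensures Assumption~\ref{ass:first}.

We say that a call is \emph{regular} if \eqref{eq:rel} holds without the safeguard and the sample size satisfies
\begin{equation}\label{eq:regular}
s\|\nabla\phi(x)\|^2\le n\big((1+5\zeta)\tau^{-2}-1\big).
\end{equation}

\begin{lemma}\label{lem:regular}
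There is $c=c(\zeta)>0$ such that the following holds for large $n$. If $\phi\in\cF_n$, $\tau\ge2^{-n}$, and $\|\nabla\phi(x)\|\ge e^{-n^4}$, then the call is regular with probability at least $1-e^{-cn}$.
\end{lemma}

\begin{proof}
Put $a_i=\|\nabla\phi(x)\|\sqrt{\sigma_i/n}$. We have $\|\nabla\phi(x)\|\le2(1+\|x\|)$ and $1+\|x\|\le5+2\|\nabla\phi(x)\|$, so $e^{-2n^4}/(49n)\le a_0^2\le4/n$. Let $i^*$ be the first index with
\[
(1-2\zeta)(1+a_i^2)\ge(1+\zeta)\tau^{-2}.
\]
Then $1\le i^*=O(n^4)$. By minimality,
\[
1+a_{i^*}^2\le\frac{(1+\zeta)^2}{1-2\zeta}\,\tau^{-2}\le(1+5\zeta)\tau^{-2}.
\]
Each $\xi_i=B(\sigma_i)/\sqrt{\sigma_i}$ is standard normal. By a union bound, with probability at least $1-e^{-cn}$, all $i\le i^*$ satisfy
\begin{equation}\label{eq:conc}
\big|\|\xi_i\|^2-n\big|\le\zeta n,\qquad |\xi_i^\top\nabla\phi(x)|\le\zeta\sqrt n\,\|\nabla\phi(x)\|.
\end{equation}
Expanding $\|g_i\|^2$ then gives
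\begin{equation}\label{eq:norm}
\big|\sigma_i\|g_i\|^2/n-(1+a_i^2)\big|\le2\zeta a_i+\zeta\le2\zeta(1+a_i^2).
\end{equation}
So the loop stops no later than $i^*$, which proves \eqref{eq:regular}. At the stopping index, $\|g-\nabla\phi(x)\|^2\le(1+\zeta)n/s\le\tau^2\|g\|^2$.
\end{proof}

The sample size is chosen by a stopping rule, so it reveals nothing beyond the samples themselves. This lets us use the classical fact that Gaussian measures remain Gaussian under adaptive linear observations \cite{TWW}. By the \emph{history} we mean the seed, the function values received, and all the vectors $g_i$ computed so far.

\begin{lemma}\label{lem:posterior}
Draw $\phi$ from \eqref{eq:prior} and omit the safeguard. Suppose that the first-order calls so far were made at $x_1,x_2,\dots$ with sample sizes $s_1,s_2,\dots$, and put $x_0=0$ and $s_0=n$. Given the history, $\phi$ is Gaussian on a translate of
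\[
V=\{q\in\cQ:\ q(y)=0\text{ at every zeroth-order query point }y\}.
\]
Its density there is proportional to $\exp(-\Lambda(\phi-\bar\phi)/2)$, where $\bar\phi$ is the conditional mean and the precision is
\begin{equation}\label{eq:precision}
\Lambda(q)=n^2\|\nabla^2q\|_F^2+\sum_{j\ge0}s_j\|\nabla q(x_j)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Before any call, this restates \eqref{eq:prior}. Given the history, the next observation is a known linear function of $\phi$, possibly with independent Gaussian noise. A function value restricts the density to an affine slice. Within a first-order call, the increment $\sigma_ig_i-\sigma_{i-1}g_{i-1}$ has law $\mathcal N(\Delta\nabla\phi(x),\Delta I)$, where $\Delta=\sigma_i-\sigma_{i-1}$ and $\sigma_{-1}=0$. It therefore adds $\Delta\|\nabla q(x)\|^2$ to the precision. The decision to stop is a function of the history and does not change the conditional law.
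\end{proof}

\section{Analysis and complexity result}\label{sec:analysis}

\subsection{General analysis framework}

Suppose that the function values leave the minimizer free to move in $d$ directions. Then $W$ gradient samples leave a squared error of about $d/W$, and \eqref{eq:regular} limits how fast $W$ can grow. The difficulty is that each function value can remove one free direction, and we allow far more than $n$ values. We will show that most of the lost directions reappear at smaller scales. We first define what it means for a direction to be free at a given scale.

Fix a subspace $V\subseteq\cQ$ and a point $z$. An element $q\in\cQ$ is determined by $(\nabla q(z),\nabla^2q)$. Put
\[
\cK(V,z)=\{\nabla^2q:\ q\in V,\ \nabla q(z)=0\},\qquad U=\{\nabla q(z):\ q\in V\}.
\]
For each $u\in U$ there is a unique $q_u\in V$ with $\nabla q_u(z)=u$ and $\nabla^2q_u\perp\cK(V,z)$, and it is linear in $u$. Choose an orthonormal basis $(u_i)$ of $U$ that diagonalizes the form $u\mapsto\|\nabla^2q_u\|_F^2$. Set
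\[
q_i=q_{u_i},\qquad\rho_i=1/\|\nabla^2q_i\|_F\in(0,\infty].
\]
Complete $(u_i)$ to an orthonormal basis of $\R^n$, with $\rho_i=0$ for the added vectors. We call the $\rho_i$ the \emph{radii} of $(V,z)$. Roughly, $\rho_i$ is the distance that the minimizer can move along $u_i$ per unit change in the Hessian, with all observed values held fixed.

\begin{definition}
For $r>0$, let $\nu(V,z,r)$ be the number of radii that are at least $r$. Let $X(V,z,r)$ be the orthogonal projector onto the span of the $u_i$ with $\rho_i<r$. Given $\gamma\in(0,1)$ and $P\ge1/\gamma$, the scale $r$ is \emph{clean} for $(V,z)$ if at most $\gamma n$ radii lie in $[r/P,rP]$.
\end{definition}

For a symmetric matrix $M$, let $\tr M_+$ be the sum of its positive eigenvalues. This function is monotone and subadditive, and it is bounded by the nuclear norm.

\begin{lemma}\label{lem:radii}
Let $V'\subseteq V$ have codimension $p$ in $V$.
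\begin{enumerate}
\item $\nu(V,z,r)$ is the largest dimension of a subspace of $V$ on which $\|\nabla q(z)\|\ge r\|\nabla^2q\|_F$.
\item $\nu(V',z,r)\ge\nu(V,z,r)-p$. If $\|y-z\|\le r/2$, then $\nu(V,y,r/2)\ge\nu(V,z,r)$.
\item Suppose that $p\le\gamma n$, that $r$ is clean for $(V,z)$, and that $r'\le r$ is clean for $(V',z)$. Then
\[
\tr\big(X(V',z,r')-X(V,z,r)\big)_+\le5\gamma n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The form $\|\nabla q(z)\|^2-r^2\|\nabla^2q\|_F^2$ is nonnegative on the span of the $q_i$ with $\rho_i\ge r$. It is negative definite on the complementary subspace spanned by the other $q_i$ and by $\{q\in V:\nabla q(z)=0\}$. This proves the first claim. The second follows from the first and from $\|\nabla q(y)-\nabla q(z)\|\le\|\nabla^2q\|_F\|y-z\|$.

For the third claim, give $V$ the Euclidean norm $(\|\nabla q(z)\|^2+r^2\|\nabla^2q\|_F^2)^{1/2}$. Then $G:q\mapsto\nabla q(z)$ is a contraction, and
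\[
S(V,r):=I-GG^*=\sum_i\frac{r^2}{r^2+\rho_i^2}\,u_iu_i^\top .
\]
Restricting $G$ to $V'$ shows that $S(V',r)-S(V,r)$ is positive semidefinite with trace at most $p$. The displayed formula gives $S(V',r')\preceq S(V',r)$. At a clean scale, $S$ and $X$ differ in nuclear norm by at most $\gamma n+n/P^2\le2\gamma n$. Adding these estimates proves the claim.
\end{proof}

Let $\cK$ be a space of symmetric matrices with orthonormal basis $(D_a)$, and let $X$ be an orthogonal projector. Define
\[
\cut_{\cK}(X)=\sum_a\|XD_a(I-X)\|_F^2.
\]
This quantity does not depend on the basis, and it can only decrease when $\cK$ shrinks. It measures how strongly the unknown part of the Hessian couples the free directions to the others.

Our first proposition says that this coupling is very unlikely to be large at a clean scale. If it were large, a small move of the minimizer along a free direction would create many new radii near that scale. This is a quantitative, probabilistic form of an observation of Flanders \cite{Flanders}: in a linear space of matrices, every element maps the kernel of an element of maximal rank into the range of that element.

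\begin{proposition}\label{prop:cut}
Fix $\gamma\in(0,1)$, and let $n$ be large, $P\ge n^8$, and $r>0$. Let $\mu$ be a Gaussian measure with precision $\Lambda$ on a translate of $V$. Let $\cB$ be the set of $\phi\in\cF_n$ in this translate whose minimizer $z$ satisfies the following conditions:
\begin{enumerate}
\item[(a)] $\Lambda(q)\le P\big(r^{-2}\|\nabla q(z)\|^2+\|\nabla^2q\|_F^2\big)$ for all $q\in V$;
\item[(b)] $r$ is clean for $(V,z)$;
\item[(c)] $\cut_{\cK(V,z)}(X(V,z,r))>25\gamma n^2$.
\end{enumerate}
Then $\mu(\cB)\le400\,n/\sqrt{\gamma P}$.
\end{proposition}

The second proposition is deterministic. A subspace that starts from zero, grows in small steps, and always has a small cut contains almost none of the unknown part of the Hessian. It is essential that the bound does not depend on the number of steps.

\begin{proposition}\label{prop:chain}
Let $\lambda\in(0,1)$ and $\gamma=\lambda^7/1000$, and let $\cK$ be a space of symmetric $n\times n$ matrices. Let $X_0=0,X_1,\dots,X_T$ be orthogonal projectors such that
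\[
\cut_{\cK}(X_t)\le25\gamma n^2\quad\text{and}\quad\tr(X_t-X_{t-1})_+\le5\gamma n\qquad(1\le t\le T).
\]
Then $d=n-\operatorname{rank}X_T$ satisfies $d(d+1)/2\ge\dim\cK-3\lambda n^2$.
\end{proposition}

The two proofs are given in Appendices~\ref{app:cut} and~\ref{app:chain}.

\subsection{The lower bound}

For $\tau,\theta\in(0,1]$, define the contraction factor
\begin{equation}\label{eq:R}
R(\tau,\theta)=\Big(1+\frac{\tau^{-2}-1}{\theta}\Big)^{-1/2},\qquad\text{so that}\qquad\sqrt\theta\,\tau\le R(\tau,\theta)\le\tau.
\end{equation}

\begin{theorem}[Lower bound for CRN-free methods]\label{thm:main}
Fix $\eta\in(0,1/4]$ and $\zeta\in(0,\eta^2/5]$. There is $C=C(\eta,\zeta)$ with the following property. Let
\[
n\ge C,\qquad k\le n^2,\qquad m\le(1-\eta)n^2/2,\qquad 2^{-n}\le\tmin\le1,
\]
and put $\theta=\sqrt{1-2m/n^2}$. Draw $\phi$ from \eqref{eq:prior} conditioned on $\cF_n$, and let Algorithm~\ref{alg:oracle} be the first-order oracle. Suppose that a method makes at most $m$ zeroth-order calls and $k$ first-order calls, with accuracies $\tau_1,\dots,\tau_k\in[\tmin,1]$. Then, with probability at least $1-1/n$,
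\begin{equation}\label{eq:main}
\|\nabla\phi(\hat x)\|\ \ge\ \frac{\sqrt\theta}{3}\,\|\nabla\phi(0)\|\,\Big(\frac{\tmin}{n}\Big)^{Cm/n}\ \prod_{j=1}^k\big[(1-\eta)R(\tau_j,\theta)\big].
\end{equation}
\end{theorem}

\begin{proof}
Note that $\theta^2\ge\eta$. Set
\[
\lambda=\frac{\zeta\eta}{10},\qquad\gamma=\frac{\lambda^7}{1000},\qquad L=\lceil1/\gamma\rceil,\qquad P=\Big(\frac n\tmin\Big)^8,\qquad\theta'=(1-4\zeta)\theta.
\]
Implied constants depend only on $\eta$ and $\zeta$. We analyze the run in the setting of Lemma~\ref{lem:posterior}, without the conditioning and without the safeguard. Both are restored at the end.

We maintain a number $W$ that is determined by the history. Initially $W=n$, and each first-order call adds its sample size to $W$. A \emph{checkpoint} occurs after every $\lfloor\gamma n\rfloor$ zeroth-order calls, so there are at most $2m/(\gamma n)$ checkpoints. At a checkpoint we define the scales
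\[
r_l=P^{-3l}/\sqrt W,\qquad l=1,\dots,L,
\]
and then multiply $W$ by $P^{6L+2}$. From then on $P/\sqrt W\le r_L$, so the scales decrease from one checkpoint to the next. At all times $W\ge\sum_{j\ge0}s_j$.

\medskip\noindent\emph{Step 1: Exceptional events.} We exclude the following events.
\begin{enumerate}
\item[(E1)] Either $\phi\notin\cF_n$, or some call at a point with $\|\nabla\phi(x)\|\ge e^{-n^4}$ is not regular.
\item[(E2)] At some checkpoint and for some $l$, $\phi$ lies in the set $\cB$ of Proposition~\ref{prop:cut} for the current $V$ and $\Lambda$ and for $r=r_l$.
\item[(E3)] When some first-order query point or output $x$ is chosen, the conditional covariance of $\nabla\phi(x)$ has at least $(1-\zeta)\theta n$ eigenvalues of size at least $1/((1+2\zeta)W)$, and yet $\|\nabla\phi(x)\|^2<\theta'n/W$.
\end{enumerate}
By Lemma~\ref{lem:regular}, (E1) has exponentially small probability. Applying Proposition~\ref{prop:cut} given the history at each of the $O(n)$ checkpoints shows that (E2) has probability $O(n^{-2})$.

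Under the covariance condition in (E3), the variable $(1+2\zeta)W\|\nabla\phi(x)\|^2$ stochastically dominates a $\chi^2$ variable with at least $(1-\zeta)\theta n$ degrees of freedom. Since $(1+2\zeta)\theta'\le(1-\zeta)^2\theta$, the probability of (E3) is also exponentially small.

Assume from now on that none of these events occurs, and let $z$ be the minimizer of $\phi$. We prove by induction that every first-order call is regular, and that every first-order query point and the output satisfy
\begin{equation}\label{eq:floor}
\|\nabla\phi(x)\|^2\ge\theta'n/W
\end{equation}
at the moment they are chosen. Let $x$ be such a point, and assume both claims for all earlier calls.

\medskip\noindent\emph{Step 2: A bound on the precision.} By \eqref{eq:regular}, the earlier calls satisfy
\[
\sum_{j\ge0}s_j\|x_j-z\|^2\le4\sum_{j\ge0}s_j\|\nabla\phi(x_j)\|^2\le4\Big(4n+\frac{2nk}{\tmin^2}\Big)\le\frac{24n^3}{\tmin^2}.
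\]
At any moment so far, let $y$ be a point with $W\|y-z\|^2\le4n$. Then $\sum_js_j\|x_j-y\|^2\le56n^3/\tmin^2$. Substitute
\[
\|\nabla q(x_j)\|^2\le(1+\zeta)\|\nabla q(y)\|^2+(1+\zeta^{-1})\|\nabla^2q\|_F^2\|x_j-y\|^2
\]
into \eqref{eq:precision}. For large $n$ this gives
\begin{equation}\label{eq:Lambda}
\Lambda(q)\le(1+\zeta)W\|\nabla q(y)\|^2+P\|\nabla^2q\|_F^2.
\end{equation}

\medskip\noindent\emph{Step 3: Many directions are free.} Suppose that $T\ge0$ checkpoints have occurred, with spaces $V_1\supseteq\dots\supseteq V_T$. At checkpoint $t$, the $L$ intervals $[r_l/P,r_lP]$ are disjoint, so some $r_l$ is clean for $(V_t,z)$. Let $X_t=X(V_t,z,r_l)$ for such an $l$. Inequality \eqref{eq:Lambda} with $y=z$ gives condition (a) of Proposition~\ref{prop:cut}. Since (E2) does not occur,
\[
\cut_{\cK(V_t,z)}(X_t)\le25\gamma n^2.
\]
For $V_0=\cQ$ all radii are infinite, so every scale is clean and gives the projector $X_0=0$.

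We apply Proposition~\ref{prop:chain} with $\cK=\cK(V_T,z)$. This space is contained in every $\cK(V_t,z)$, so the cut condition holds. The step condition is part 3 of Lemma~\ref{lem:radii}. Since $\dim\cK\ge n(n+1)/2-m\ge\theta^2n^2/2$, we obtain
\[
n-\operatorname{rank}X_T\ge n\sqrt{\theta^2-6\lambda}-1\ge(1-0.6\zeta)\theta n-1.
\]
At most $\gamma n\le0.1\zeta\theta n$ function values have been received since the last checkpoint, or since the start if $T=0$. By part 2 of Lemma~\ref{lem:radii}, the current $V$ and $W$ satisfy
\begin{equation}\label{eq:free}
\nu(V,z,P/\sqrt W)\ge(1-\zeta)\theta n.
\end{equation}

\medskip\noindent\emph{Step 4: Proof of \eqref{eq:floor}.} Suppose that \eqref{eq:floor} fails. Then $W\|x-z\|^2\le4n$, and in particular $\|x-z\|\le P/(2\sqrt W)$. By \eqref{eq:free} and Lemma~\ref{lem:radii}, $V$ has a subspace of dimension at least $(1-\zeta)\theta n$ on which
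\[
\|\nabla^2q\|_F^2\le4WP^{-2}\|\nabla q(x)\|^2.
\]
On this subspace, \eqref{eq:Lambda} with $y=x$ gives $\Lambda(q)\le(1+2\zeta)W\|\nabla q(x)\|^2$. The nonzero eigenvalues of the conditional covariance of $\nabla\phi(x)$ are the squared nonzero singular values of $q\mapsto\nabla q(x)$, when $V$ carries the norm $\sqrt\Lambda$. Hence (E3) occurs, which is a contradiction.

\medskip\noindent\emph{Step 5: Growth of $W$.} By \eqref{eq:regular} and \eqref{eq:floor}, each earlier call multiplied $W$ by at most
\[
1+\frac{(1+5\zeta)\tau_j^{-2}-1}{\theta'}\le\frac{\theta+5\zeta}{\theta'}\,R(\tau_j,\theta)^{-2}\le\big[(1-\eta)R(\tau_j,\theta)\big]^{-2}.
\]
The first inequality uses $\theta+\tau^{-2}-1=\theta R^{-2}$ and $\tau^{-2}\le R^{-2}$. The second uses $5\zeta/\theta\le\eta$ and $4\zeta\le\eta$. Therefore
\begin{equation}\label{eq:W}
W\le n\,P^{2(6L+2)m/(\gamma n)}\prod_j\big[(1-\eta)R(\tau_j,\theta)\big]^{-2},
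\end{equation}
where the product is over the earlier calls. In particular $\log W=O(n^3)$, so \eqref{eq:floor} gives $\|\nabla\phi(x)\|\ge e^{-n^4}$. Since (E1) does not occur, a call at $x$ is regular. This completes the induction.

\medskip
At the output, \eqref{eq:floor} and \eqref{eq:W} give \eqref{eq:main} for $C\ge8(6L+2)/\gamma$, because $\|\nabla\phi(0)\|\le2$ and $\sqrt{\theta'}/2\ge\sqrt\theta/3$. All calls were regular, so the safeguard would not have changed the run. The excluded events have probability $O(n^{-2})$, and this remains true after conditioning on $\cF_n$.
\end{proof}

The proof uses only that a function value is linear in $\phi$. The theorem thus remains true if each zeroth-order call may return any one exact linear measurement, such as a directional derivative or an entry of a sketched Hessian.

\subsection{Quasi-Newton methods}

We now state the bound in terms of iterations, writing $\hat x_k$ for the iterate after $k$ of them.

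\begin{corollary}[Onset of superlinear convergence]\label{cor:onset}
Fix $\eta\in(0,1/4]$, $\zeta=\eta^2/5$, and $\tmin\in(0,1]$. Let $n$ be large and $1\le M\le\sqrt n$. Suppose that each iteration of a method makes one first-order call with accuracy in $[\tmin,1]$ and at most $M$ zeroth-order calls. On the instance of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item For each $k\le(1-\eta)n^2/(2M)$, with probability at least $1-1/n$,
\[
\|\nabla\phi(\hat x_k)\|\ge\frac{\eta^{1/4}}3\Big(\frac{\eta^{1/4}\tmin}2\Big)^k\|\nabla\phi(0)\|.
\]
\item If $n,k\to\infty$ with $Mk=o(n^2)$, then with the same probability
\[
\|\nabla\phi(\hat x_k)\|\ge\big((1-\eta-o(1))\tmin\big)^k\|\nabla\phi(0)\|.
\]
\item Take $\eta=1/4$. If for each $k\ge\Theta$ the bound $\|\nabla\phi(\hat x_k)\|\le(\Theta/k)^{k/2}\|\nabla\phi(0)\|$ holds with probability at least $1/2$, then $\Theta\ge\tmin^2n^2/(25M)$.
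\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $m=\lfloor Mk\rfloor$, and use \eqref{eq:R} and $(\tmin/n)^{CM/n}\to1$. The first claim follows from $\sqrt\theta\ge\eta^{1/4}$, and the second from $\theta\to1$. For the third, take $k=\lfloor3n^2/(8M)\rfloor$. For large $n$, the first claim gives the lower bound $(\tmin/3)^k\|\nabla\phi(0)\|$. Hence either $\Theta>k$ or $\Theta\ge k\tmin^2/9$.
\end{proof}

Q-SASS has $M=2$. With our oracles, every iteration whose step size is below a fixed threshold is successful \cite[Appendix A]{MWX}. Its step sizes, and hence its requested accuracies, are therefore bounded below on $\cF_n$ by a constant that depends only on its parameters. So Corollary~\ref{cor:onset} applies to Q-SASS. It also applies after any change to the update formula, the memory, or the search rule that keeps the step sizes bounded below and respects the budget of calls per iteration.

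\section{Attainability}\label{sec:upper}

Elementary methods show that the main features of Theorem~\ref{thm:main} cannot be improved. Below, $e_i$ is the $i$th coordinate vector.

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{ass:class}--\ref{ass:first} hold, and let $\tau\in(0,1)$.
\begin{enumerate}
\item The step $x^+=x-(1-\tau^2)g$ satisfies $\|\nabla\phi(x^+)\|\le(\tau+6/\sqrt n)\|\nabla\phi(x)\|$.
\item With $2n$ function values, the gradient norm can be multiplied by at most $3/\sqrt n$.
\item With $n(n+3)/2$ function values, the minimizer can be found exactly.
\item Suppose that CRNs are available, so that $g(x)=\nabla\phi(x)+B(s)/s$ can be evaluated at several points with the same $B(s)$. Then $n+1$ gradient estimates and $n$ function values give the minimizer exactly.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $v=\nabla\phi(x)$ and $\tilde g=(1-\tau^2)g$. Then
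\[
\|v-\tilde g\|^2-\tau^2\|v\|^2=(1-\tau^2)\big(\|v-g\|^2-\tau^2\|g\|^2\big)\le0.
\]
Hence $\|\tilde g\|\le2\|v\|$, and the first claim follows from $\nabla\phi(x^+)=v-\tilde g-(A-I)\tilde g$. For the second, central differences give $v$ exactly, and $\nabla\phi(x-v)=(I-A)v$. For the third, the values at $\pm e_i$ and at $e_i+e_l$, $i<l$, determine $A$ and $b$. For the fourth, $g(e_i)-g(0)=Ae_i$ and $b_i=\phi(e_i)-A_{ii}/2$.
\end{proof}

Since $\eta$ is arbitrary in Corollary~\ref{cor:onset}, part 1 identifies the optimal worst-case factor per iteration on $\cF_n$ as $\tau+o(1)$, for fixed accuracy $\tau$, fixed $M$, and $1\ll k\ll n^2$. Part 2 shows that a factor $n^{-\Omega(m/n)}$ is needed in \eqref{eq:main} when $m\ge2n$. Part 3 shows that the threshold $n^2/2$ is sharp. Part 4 shows that CRNs reduce the number of calls needed for an exact solution of our instance by a factor of order $n$.

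Finally, the dependence on $\theta$ in \eqref{eq:R} is the correct one for our oracle.

\begin{proposition}\label{prop:curve}
Fix $\tau\in(0,1)$, $\theta\in(0,1]$, and $\eta>0$. Let $\zeta$ be small enough, and then let $n$ be large enough. There is a method that first uses at most $(1-\theta^2)n^2/2+2n$ function values and then calls Algorithm~\ref{alg:oracle} once per step with accuracy $\tau$. For $\phi\in\cF_n$, each step taken from a point with $\|\nabla\phi(x)\|\ge e^{-n^4}$ multiplies the gradient norm by at most $R(\tau,\theta)+\eta$, with probability $1-e^{-\Omega(n)}$.
\end{proposition}

\begin{proof}
Let $J$ project onto the last $d=\lceil\theta n\rceil$ coordinates. Evaluate $\phi$ at all $\pm e_i$, and at $e_i+e_l$ for $i<l$ with $i\le n-d$. These values determine $b$ and $\hat A=A-J(A-I)J$. Put $R=R(\tau,\theta)$, start from $-\hat A^{-1}b$, and iterate
\[
x^+=x-(1-R^2)\hat A^{-1}Jg.
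\]
Every gradient $v=\nabla\phi(x)$ along the way lies in the range of $J$, and
\[
\nabla\phi(x^+)=v-(1-R^2)Jg+O(\|Jg\|/\sqrt n).
\]
Add the bounds $\|J\xi_i\|^2\le(\theta+\zeta)n$ to the event \eqref{eq:conc}. Its probability remains $1-e^{-\Omega(n)}$. By \eqref{eq:norm}, the value $a=a_i$ at the stopping index satisfies $a^2\ge(1-\zeta)\tau^{-2}-1$. Moreover,
\[
\frac{\|v-(1-R^2)Jg\|^2}{\|v\|^2}\le R^4+\frac{2\zeta}{a}+(1-R^2)^2\,\frac{\theta+\zeta}{a^2}.
\]
Substitute the lower bound on $a$. As $\zeta\to0$, the right side then tends to $R^4+(1-R^2)R^2=R^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved a lower bound that applies to all methods using the oracles of Q-SASS, even when function values are exact and gradient estimates never fail. At fixed relative accuracy and with a bounded number of function values per iteration, worst-case convergence on quadratics in high dimension remains linear until almost enough values have been collected to interpolate the objective. Within this range, a superlinear rate requires more accurate gradients, more function values per iteration, or stronger access such as CRNs. We have not determined how the optimal rate depends on the condition number, nor whether another oracle satisfying Assumption~\ref{ass:first} can keep the factor at $\tau$ all the way to the threshold.

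\appendix

\section{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

\begin{proof}
Put $h=r/\sqrt P$ and $\omega=16h^2/r=16r/P$, so that $h\le r/4$ and $\omega\le r$. For $w\in\R^n$, let $\cB_w$ be the set of members of $\cB$ whose minimizer is within $h$ of $w$. Let $\cC_w$ be the set of strictly convex members of $\cQ$ whose minimizer is within $(1+1/n)h$ of $w$. We will show that
\begin{equation}\label{eq:local}
\mu(\cB_w)\le\frac{128n}{\sqrt{\gamma P}}\,\mu(\cC_w)\qquad\text{for every }w.
\end{equation}
Integrating over $w$ and comparing the volumes of the two balls then gives $\mu(\cB)\le128(1+1/n)^n\,n/\sqrt{\gamma P}$, which proves the proposition.

If $\cB_w$ is empty, there is nothing to prove. Otherwise fix one of its members, with minimizer $z^*$. From now on, $\cK$, $u_i$, $q_i$, and $\rho_i$ refer to $(V,z^*)$, and $X=X(V,z^*,r)$. For $v\in\R^n$ define
\[
T_v:\cK\to\R^n,\qquad T_vD=XDv.
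\]
This map is linear in $v$, and it satisfies $\|T_v\|\le\|v\|$ and $\|T_v\|_F\le\sqrt n\|v\|$. We have $\cut_\cK(X)=\sum_{i:\rho_i\ge r}\|T_{u_i}\|_F^2$. By (c), there is an index $i$ for which $u=u_i$ and $q=q_i$ satisfy
\begin{equation}\label{eq:direction}
\nabla q(z^*)=u,\qquad\|\nabla^2q\|_F\le1/r,\qquad\|T_u\|_F\ge5\sqrt{\gamma n}.
\end{equation}

\medskip\noindent\emph{Step 1: If $z$ minimizes a member of $\cB_w$, then $T_{z-z^*}$ has at most $\gamma n$ singular values of size at least $\omega$.}

Put $v=z-z^*$, so that $\|v\|\le2h$. By (b) at $z$ and part 2 of Lemma~\ref{lem:radii},
\begin{equation}\label{eq:count}
\nu(V,z,r/P)\le\nu(V,z,2r)+\gamma n\le\nu(V,z^*,r)+\gamma n.
\end{equation}
Suppose that $\|XDv\|\ge\omega\|D\|_F$ on a subspace $\cK'\subseteq\cK$ of dimension greater than $\gamma n$. Consider the functions $f=f'+f''$, where $f'$ is in the span of the $q_i$ with $\rho_i\ge r$, and $f''\in V$ has $\nabla f''(z^*)=0$ and Hessian in $\cK'$. They form a space of dimension greater than $\nu(V,z^*,r)+\gamma n$.

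Let $D'$ and $D''$ be the two Hessians, and put $a=\nabla f'(z^*)$ and $G=\|\nabla f(z)\|$. Then
\[
\nabla f(z)=a+D'v+D''v,\qquad Xa=0,\qquad\|D'\|_F\le\|a\|/r.
\]
The triangle inequality and $2h/r\le1/2$ give $\|a\|\le2G+4h\|D''\|_F$. Applying $X$ to the gradient gives
\[
\omega\|D''\|_F\le G+\frac{2h}r\|a\|\le2G+\frac\omega2\|D''\|_F,
\]
so $\|D''\|_F\le4G/\omega$. Consequently,
\[
\|\nabla^2f\|_F\le\frac{2G}r+2\|D''\|_F\le\frac{10G}\omega\le\frac PrG.
\]
By part 1 of Lemma~\ref{lem:radii}, this contradicts \eqref{eq:count}.

\medskip\noindent\emph{Step 2: If $\phi$ and $\phi+tq$ both lie in $\cB_w$, then $|t|\le2\omega/\sqrt\gamma$.}

Whenever $\phi\in\cB_w$ and $\phi+tq$ is strictly convex, their minimizers $z$ and $z'$ satisfy
\begin{equation}\label{eq:move}
z-z'=t\,(\nabla^2\phi+t\nabla^2q)^{-1}\nabla q(z),\qquad\|\nabla q(z)-u\|\le2h/r=2/\sqrt P.
\end{equation}
If both functions lie in $\cB_w$, the inverse matrix is $I+O(n^{-1/2})$. So for large $n$ we have $z-z'=t\tilde u$ with $\|\tilde u-u\|\le\sqrt\gamma$. By \eqref{eq:direction},
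\[
\|T_{z-z'}\|_F\ge4|t|\sqrt{\gamma n}.
\]
On the other hand, $T_{z-z'}=T_{z-z^*}-T_{z'-z^*}$. By Step 1 and Weyl's inequality, at most $2\gamma n$ of its singular values exceed $2\omega$. It has at most $n$ nonzero singular values, and each is at most $2|t|$. Hence
\[
\|T_{z-z'}\|_F\le3|t|\sqrt{\gamma n}+2\omega\sqrt n.
\]
Comparing the two bounds proves the claim.

\medskip\noindent\emph{Step 3: Comparison along lines.}

Let $\ell=h/(4n)$. If $\phi\in\cB_w$ and $|t|\le\ell$, then $\nabla^2\phi+t\nabla^2q\succeq I/2$, and \eqref{eq:move} gives $\|z-z'\|\le4\ell=h/n$. Thus $\phi+tq\in\cC_w$.

Disintegrate $\mu$ along the lines parallel to $q$. On each line, the coordinate $t$ has a Gaussian density $p$ with precision $\Lambda(q)$. By (a) at $z^*$ and \eqref{eq:direction}, $\Lambda(q)\le2P/r^2\le\ell^{-2}$. For every $t_0$ and every $|t|\le\ell$, it follows that
\[
p(t_0+t)+p(t_0-t)\ge2e^{-\Lambda(q)t^2/2}p(t_0)\ge p(t_0).
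\]
So if the point with coordinate $t_0$ lies in $\cB_w$, then $\ell\,p(t_0)$ is at most the conditional probability of $\cC_w$ on that line. By Step 2, the set of such $t_0$ has diameter at most $2\omega/\sqrt\gamma$. Integrating over $t_0$ and then over the lines gives
\[
\mu(\cB_w)\le\frac{2\omega}{\ell\sqrt\gamma}\,\mu(\cC_w),
\]
which is \eqref{eq:local}.
\end{proof}

\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

\begin{proof}
We construct a linear functional that can increase only slightly from $X_{t-1}$ to $X_t$ and that avoids an interval of values on projectors with a small cut. The spectral gap estimate below is the standard one of Davis and Kahan \cite{DK}.

Let $(D_a)$ be an orthonormal basis of $\cK$, and let $E=\sum_aD_a\otimes D_a$. This is a symmetric operator on $\R^n\otimes\R^n$ with $\|E\|_F^2=\dim\cK\le n^2$. At most $\lambda^{-2}$ of its eigenvalues are at least $\lambda n$. Hence $[\lambda n,2\lambda n]$ contains an open interval of length $\Delta=\lambda^3n/2$ that is free of eigenvalues. Let $\Pi$ be the spectral projector for the eigenvalues above this interval. Then
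\begin{equation}\label{eq:Pi}
\Pi\preceq E^2/(\lambda n)^2,\qquad E\preceq2\lambda nI+n\Pi.
\end{equation}

Define $\iota(M)=\tr(\Pi(M\otimes I))$. The sum of $D^2$ over an orthonormal basis of all symmetric matrices is $\frac{n+1}2I$, so $\sum_aD_a^2\preceq nI$. For $M\succeq0$ we therefore have
\[
0\le\iota(M)\le\frac{\tr(E^2(M\otimes I))}{(\lambda n)^2}=\frac{\sum_a\tr(D_a^2M)}{(\lambda n)^2}\le\frac{\tr M}{\lambda^2n}.
\]
It follows that
\begin{equation}\label{eq:step}
\iota(X_t)\le\iota(X_{t-1})+5\gamma/\lambda^2\le\iota(X_{t-1})+1/200.
\end{equation}

Now let $X$ be one of the $X_t$, and put $Y=X\otimes I$. Since $EY-YE=\sum_a(D_aX-XD_a)\otimes D_a$, we have $\|EY-YE\|_F^2=2\cut_\cK(X)$. Writing the commutator in an eigenbasis of $E$ shows that its squared norm is at least $2\Delta^2\|(I-\Pi)Y\Pi\|_F^2$. Thus
\[
\|(I-\Pi)Y\Pi\|_F^2\le100\gamma/\lambda^6=\lambda/10.
\]
The matrix $\Pi Y\Pi$ is positive semidefinite with trace $\iota(X)$, so
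\[
\iota(X)=\|Y\Pi\|_F^2=\|\Pi Y\Pi\|_F^2+\|(I-\Pi)Y\Pi\|_F^2\le\iota(X)^2+\lambda/10.
\]
Hence $\iota(X)\le1/2$ implies $\iota(X)\le\lambda/5$. Since $\iota(X_0)=0$, induction with \eqref{eq:step} gives $\iota(X_t)\le\lambda/5$ for all $t$.

Finally take $X=X_T$, and let $v\in\R^n\otimes\R^n$ be its vectorization. Then $\|v\|^2\le n$ and $Yv=v$, so $\|\Pi v\|^2\le n\|\Pi Y\|_F^2=n\,\iota(X)$. By \eqref{eq:Pi},
\[
\sum_a\|XD_aX\|_F^2=v^\top Ev\le2\lambda n^2+\lambda n^2/5.
\]
The map $D\mapsto(I-X)D(I-X)$ is an orthogonal projection of rank $d(d+1)/2$ on symmetric matrices, so $\sum_a\|(I-X)D_a(I-X)\|_F^2\le d(d+1)/2$. Splitting each $D_a$ into its four blocks gives
\[
\dim\cK=\sum_a\|D_a\|_F^2\le\frac{11}5\lambda n^2+50\gamma n^2+\frac{d(d+1)}2\le3\lambda n^2+\frac{d(d+1)}2.\qedhere
\]
\end{proof}

\end{document}
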